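# Randomized stopping with a prescribed modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the value of a stopping problem in which the distribution function of the randomized stopping time must have a given concave modulus of continuity, up to a constant factor. The reward may be any optional process whose negative part satisfies an integrability condition. The value equals the ordinary stopping value of the essential upper limit of the reward from the right, taken with respect to the corresponding Hausdorff measure. For rewards of class (D) we obtain two-sided error bounds and a necessary and sufficient condition for randomization to lose nothing. For non-degenerate one-dimensional controlled diffusions, with bounded rewards that are Borel in space and continuous in time, Hölder randomization of order $\gamma$ always recovers the pay-off if and only if $\gamma<1/2$.

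## 1. Introduction

The method of randomized stopping, developed for controlled diffusions by Krylov [7], replaces a stopping time by an adapted distribution function $F$, usually given through an intensity. Gyöngy and Šiška [6] proved two general results for rewards with an integrable bound. Arbitrary $F$ with $F_0=0$ give the optimal stopping value if the reward is progressively measurable and continuous at $0$. Bounded intensities give it if the reward is càdlàg. Relaxation for optional rewards of class (D) is treated in [12], and weak approximation by bounded Markovian intensities in [13].

For irregular rewards, intensities can fail, because they do not see sets of times of Lebesgue measure zero. The limit of the associated penalty method is the smallest supermartingale dominating the reward almost everywhere (see [14] and [11]). Recently, Lange and Ralph [8] obtained such a description for Hunt processes under resolvent integrability. They showed that the limit is the stopping value function exactly when it dominates the reward pointwise. These results use Lebesgue measure in time; in [9] it is replaced by a given increasing process.

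We ask instead how regular $F$ can be taken when the reward is merely measurable. Theorem 2.1 gives the value for every concave modulus of continuity, for optional rewards with an integrability condition on the negative part only. For filtrations satisfying the usual conditions, its two extreme cases contain the two results of [6]. Its Lipschitz case gives a pathwise formula for the limit of the penalty method. For rewards of class (D), Theorem 2.3 decides when nothing is lost and bounds the loss from both sides.

The main novelty lies in the intermediate moduli. There is then no $\sigma$-finite reference measure, and a measure on a thin random set must be chosen without knowledge of the future. Theorem 2.2 shows that this can be done with no loss of expected mass. It is an adapted form of Frostman's lemma with constant one, and it extends the optional section theorem. A qualitative forerunner is Dellacherie's construction of continuous increasing processes on predictable sets with uncountable sections [3]. We also borrow his method of applying Choquet's theorem to random sets.

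In Section 3 we treat controlled diffusions with discontinuous rewards and find the critical modulus $\sqrt{t\log\log(1/t)}$. In dimension one, under boundedness, non-degeneracy and Lipschitz conditions in time and at the horizon, we obtain the sharp error $n^{-1/(2\gamma)}$ for Hölder order $\gamma<1/2$ and constant $n$. The reward need only be Borel in space before the horizon.

## 2. Main result

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. We write $\mathfrak T$ for the finite stopping times and $\mathfrak F$ for the adapted right-continuous increasing processes with $F_0=0$ and $F_\infty=1$. We put $F(B)=\int_B dF_t$.

Let $\bar{\mathfrak R}$ consist of the progressive, locally integrable processes $r\ge0$ with $\int_0^\infty r_t\,dt=\infty$. Those bounded by $n$ form $\mathfrak R_n$, and $\mathfrak R=\bigcup_n\mathfrak R_n$. Each $r\in\bar{\mathfrak R}$ defines $F^r_t=1-\exp(-\int_0^tr_s\,ds)$.

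A *continuous gauge* is a concave non-decreasing function $\rho$ on $(0,\infty)$ with $\rho(0+)=0$ and $\rho(1)=1$. A *gauge* is a continuous gauge or the constant $1$. Every gauge satisfies $\rho(t)\ge t\wedge1$ and $\rho(Kt)\le K\rho(t)$ for $K\ge1$. For $n\ge1$, set
$$
\mathfrak F^\rho_n=\{F\in\mathfrak F: F_t-F_s\le n\rho(t-s)\text{ for all }s<t\},\qquad \mathfrak F^\rho=\bigcup_n\mathfrak F_n^\rho .
$$
The Hausdorff content of $B\subset\mathbb R$ is
$$
\mathcal H(B)=\inf\sum_j\rho(|I_j|),
$$
where the infimum is over at most countable covers of $B$ by bounded open intervals. Put $Q_n(B)=1\wedge n\mathcal H(B)$.

We call $B$ *$\rho$-null* if $\mathcal H(B)=0$, which is equivalent to having Hausdorff $\rho$-measure zero. If $\rho\equiv1$, then $\mathfrak F^\rho=\mathfrak F$ and only the empty set is null. If $\rho(t)=t$, then $\mathcal H(B)$ is the outer Lebesgue measure $|B|$. Summing over a cover gives
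$$
F(B)\le Q_n(B)\qquad\text{for Borel }B\text{ and }F\in\mathfrak F_n^\rho. \tag{2.1}
$$
Set functions are applied to subsets of $[0,\infty)\times\Omega$ for each $\omega$ separately.

For a real-valued progressive process $h$, let
$$
V=\sup_{\tau\in\mathfrak T}\mathbb Eh_\tau,\qquad V_n^\rho=\sup_{F\in\mathfrak F_n^\rho}\mathbb E\int_0^\infty h_t\,dF_t,\qquad V^\rho=\sup_nV_n^\rho .
$$
An integral with respect to $\mathbb P$ or $dF\,d\mathbb P$ is taken to be $-\infty$ if the negative part of the integrand is not integrable. We use the time change from [6]. For $u\in(0,1)$, the time $\beta(u)=\inf\{t:F_t\ge u\}$ belongs to $\mathfrak T$, and
$$
\mathbb E\int_0^\infty X_t\,dF_t=\int_0^1\mathbb EX_{\beta(u)}\,du \tag{2.2}
$$
for progressive $X$ with $\mathbb E\int X^-dF<\infty$. In particular, $V^\rho\le V$.

Every progressive process has an *optional version*, which agrees with it a.s. at each $\tau\in\mathfrak T$; it is obtained from the optional projection of $\arctan h$. By (2.2), passing to this version changes none of the values. It is therefore enough to consider optional $h$. Define
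$$
h^\rho_t=\lim_{\delta\downarrow0}\ \inf\bigl\{a\in\mathbb R:\ \{s\in[t,t+\delta): s>0,\ h_s>a\}\text{ is }\rho\text{-null}\bigr\}\in[-\infty,\infty].
$$
For $\rho(t)=t$ this is the classical essential upper limit from the right (see [16]).

**Theorem 2.1.** *Let $\rho$ be a gauge and let $h$ be a real-valued optional process such that*
$$
\mathbb E\int_0^\infty h^-_{\tau+t}\,e^{-t}\,dt<\infty\qquad\text{for every }\tau\in\mathfrak T. \tag{2.3}
$$
*Then $h^\rho$ is progressive and*
$$
\sup_{F\in\mathfrak F^\rho}\mathbb E\int_0^\infty h_t\,dF_t=\sup_{\tau\in\mathfrak T}\mathbb Eh_\tau^\rho , \tag{2.4}
$$
*where both sides may be $+\infty$. For $\rho(t)=t$, this common value is also the supremum of $\mathbb E\int_0^\infty h_t\,dF^r_t$ over $\mathfrak R$, and over $\bar{\mathfrak R}$.*

Condition (2.3) holds if $\sup_\tau\mathbb Eh_\tau^-<\infty$. Under (2.3), the theorem gives $V^\rho=V$ whenever $h^\rho\ge h$. For $\rho\equiv1$ the latter inequality is automatic at positive times, and at time $0$ it follows from continuity at $0$. For right-continuous $h$ we have $h^\rho=h$ for every gauge. This recovers Theorems 2.1 and 2.2 of [6] in our setting.

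For indicator rewards, the problem can be solved exactly for each $n$.

**Theorem 2.2.** *For every gauge $\rho$, every optional set $\Gamma\subset(0,\infty)\times\Omega$ and every $n\geq 1$,*
$$
\sup_{F\in\mathfrak F_n^\rho}\mathbb EF(\Gamma)=\mathbb E\bigl[1\wedge n\mathcal H(\Gamma)\bigr],\qquad \sup_{r\in\mathfrak R_n}\mathbb EF^r(\Gamma)=\mathbb E\bigl[1-e^{-n|\Gamma|}\bigr].
$$

We postpone both proofs and first derive a criterion for $V^\rho=V$. Recall that $h$ is of class (D) if $\{h_\tau:\tau\in\mathfrak T\}$ is uniformly integrable. For such an optional $h$ there is a càdlàg uniformly integrable martingale $M$ with
$$
M\ge h,\qquad \mathbb EM_0=V. \tag{2.5}
$$
For $h\ge0$, take the martingale in the Mertens decomposition of the Snell envelope [5, Appendix I]. In general, first add to $h$ a martingale of this kind dominating $|h|$. The use of $M$ to study stopping problems path by path goes back to [2].

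**Theorem 2.3.** *Let $\rho$ be a gauge, let $h$ be optional of class (D), and let $M$ be as in (2.5). Put*
$$
\Gamma_\varepsilon=\{t>0:M_t-h_t\le\varepsilon\},\quad D_n(\varepsilon)=\mathbb E\bigl(1-n\mathcal H(\Gamma_\varepsilon)\bigr)^+,\quad \kappa(R)=\sup_{\tau\in\mathfrak T}\mathbb E(M_\tau-h_\tau-R)^+ .
$$
*Then, for every $n\ge1$,*
$$
\int_0^\infty D_n(\varepsilon)\,d\varepsilon\ \le\ V-V_n^\rho\ \le\ \inf_{\varepsilon,R>0}\bigl\{\varepsilon+RD_n(\varepsilon)+\kappa(R)\bigr\}. \tag{2.6}
$$
*The same bounds hold for the value over $\mathfrak R_n$, with $\mathbb Ee^{-n|\Gamma_\varepsilon|}$ in place of $D_n(\varepsilon)$. Moreover, $V^\rho=V$ if and only if, for every $\varepsilon>0$, the set $\Gamma_\varepsilon$ has positive Hausdorff $\rho$-measure almost surely.*

**Proof.** Let $\ell=M-h$. By (2.2) and optional stopping, $\mathbb E\int M\,dF=V$ for all $F\in\mathfrak F$. Hence
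$$
V-\mathbb E\int h\,dF=\mathbb E\int\ell\,dF=\int_0^\infty\bigl(1-\mathbb EF(\Gamma_\varepsilon)\bigr)\,d\varepsilon .
$$
Also, $\ell\le\varepsilon+R\mathbf 1_{\{\ell>\varepsilon\}}+(\ell-R)^+$, so (2.2) gives
$$
\mathbb E\int\ell\,dF\le\varepsilon+R\bigl(1-\mathbb EF(\Gamma_\varepsilon)\bigr)+\kappa(R).
$$
Both versions of (2.6) now follow from Theorem 2.2.

As $n\to\infty$, $D_n(\varepsilon)$ decreases to $p(\varepsilon)=\mathbb P(\mathcal H(\Gamma_\varepsilon)=0)$. Since $D_n$ is non-increasing in $\varepsilon$, we obtain
$$
\varepsilon p(\varepsilon)\le V-V^\rho\le\varepsilon+Rp(\varepsilon)+\kappa(R).
$$
The process $\ell$ is of class (D), so $\kappa(R)\to0$ as $R\to\infty$. This proves the last assertion. $\square$

The proofs of Theorems 2.1 and 2.2 rest on two lemmas. The first is a form of the increasing sets lemma of Davies [1]. On the line it has a short proof, which we include.

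**Lemma 2.4.** *Let $\rho$ be a continuous gauge. If $B_k\uparrow B$, or if the $B_k$ are compact and $B_k\downarrow B$, then $Q_n(B_k)\to Q_n(B)$.*

**Proof.** In the compact case, every open cover of $B$ covers some $B_k$, which gives the claim.

For open $U$, let $\Phi(U)$ be the sum of $\rho(|I|)$ over the components $I$ of $U$, with $\rho(\infty)=\sup\rho$. If $U_k\uparrow U$ are open, each compact interval in $U$ eventually lies in $U_k$. Therefore
$$
\Phi(U)\le\liminf_k\Phi(U_k). \tag{2.7}
$$
Together with the subadditivity of $\rho$, this gives $\Phi(\bigcup I_j)\le\sum\rho(|I_j|)$ for open intervals $I_j$.

Next, for open sets $U,U'$ with bounded components,
$$
\Phi(U\cup U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U'). \tag{2.8}
$$
By (2.7), it suffices to prove this when there are finitely many components. List those of $U$ and of $U'$. Whenever two listed intervals meet and neither contains the other, replace them by their union and intersection. This preserves the sum of the indicators and, by concavity, does not increase $\sum\rho(|I|)$. It strictly increases $\sum|I|^2$ and creates no new endpoints, so the procedure ends. The maximal intervals of the final list, taken once each, are the components of $U\cup U'$. The remaining ones are the components of $U\cap U'$. This proves (2.8).

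Now let $B_k\uparrow B$ and $a=\lim\mathcal H(B_k)$. If $a\ge1$ there is nothing to prove. Otherwise, take $0<\varepsilon<1-a$ and open sets $U_k\supset B_k$ with $\Phi(U_k)\le\mathcal H(B_k)+\varepsilon2^{-k}$. Let $O_k=U_1\cup\dots\cup U_k$. Open sets with $\Phi<1$ have bounded components, and $O_k\cap U_{k+1}\supset B_k$. Thus (2.8) gives, by induction,
$$
\Phi(O_k)\le\mathcal H(B_k)+\varepsilon(1-2^{-k}).
$$
By (2.7), $\Phi(\bigcup O_k)\le a+\varepsilon<1$. Hence $\mathcal H(B)\le a+\varepsilon$. $\square$

**Lemma 2.5.** *Let $\rho$ be a gauge and $n\ge1$.*

*(a) If $\mathcal G$ is $\mathcal F$ or one of the $\mathcal F_t$, and $\Gamma\in\mathcal B([0,\infty))\otimes\mathcal G$, then $Q_n(\Gamma)$ is $\mathcal G$-measurable.*

*(b) Let $\Gamma\subset(0,\infty)\times\Omega$ be optional and $\varepsilon>0$. There are a constant $N$ and an adapted right-continuous increasing process $G$, with $G_0=0$ and $G\le1$, such that $dG$ is carried by $\Gamma\cap[0,N]$ and*
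$$
G_t-G_s\le n\rho(t-s)\quad(s<t),\qquad \mathbb EG_N\ge\mathbb EQ_n(\Gamma)-\varepsilon .
$$

**Proof.** If $\rho\equiv1$, then $Q_n(\Gamma)$ is the indicator of the projection of $\Gamma$ on $\Omega$, and (a) is the measurable projection theorem. The optional section theorem [4, IV.84] gives a stopping time $\tau$ with graph in $\Gamma$ and $\mathbb P(\tau<\infty)>\mathbb EQ_n(\Gamma)-\varepsilon$. For (b), take $G_t=\mathbf 1_{\{\tau\le t\wedge N\}}$ with $N$ large.

Let $\rho$ be continuous. Denote by $\mathcal K$ the class of predictable sets that have compact sections and lie in $[0,N]\times\Omega$ for some $N$. This class is closed under finite unions and countable intersections.

For $\Lambda\in\mathcal K$, we have $\mathcal H(\Lambda)<a$ exactly when the section of $\Lambda$ is covered by finitely many open intervals with rational endpoints and $\sum\rho(|I_j|)<a$. The projection theorem therefore shows that $Q_n(\Lambda)$ is measurable.

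For arbitrary $\Gamma\subset[0,\infty)\times\Omega$, put
$$
J(\Gamma)=\mathbb E^*Q_n(\Gamma),
$$
where $\mathbb E^*$ denotes outer expectation. The function $J$ is monotone. It is continuous along increasing sequences, by Lemma 2.4 and monotone convergence for $\mathbb E^*$. It is continuous along decreasing sequences in $\mathcal K$, by Lemma 2.4 and bounded convergence. Choquet's theorem [4, III.28] then gives
$$
J(\Gamma)=\sup\{J(\Lambda):\Lambda\in\mathcal K,\ \Lambda\subset\Gamma\} \tag{2.9}
$$
for every $\mathcal K$-analytic set $\Gamma$.

All predictable sets are $\mathcal K$-analytic. Indeed, the predictable $\sigma$-field is generated by the sets $\{X\ge a\}$ with $X$ continuous and adapted. These sets and their complements are countable unions of members of $\mathcal K$, and analytic sets are closed under countable unions and intersections.

For predictable $\Gamma$, choose an increasing sequence $\Lambda_j$ approaching the supremum in (2.9). Then $Q_n(\Gamma)$ lies between $\sup_jQ_n(\Lambda_j)$ and a measurable majorant with the same expectation. By completeness, it is measurable. Applying this on $(\Omega,\mathcal G,\mathbb P)$ with the constant filtration $\mathcal G$ proves (a).

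For (b), choose a predictable $\Gamma'$ whose symmetric difference with $\Gamma$ has countable sections [4, IV.66]. Then $Q_n(\Gamma')=Q_n(\Gamma)$. By (2.9), there is $\Lambda\in\mathcal K$ with $\Lambda\subset\Gamma'$ and $J(\Lambda)\ge J(\Gamma)-\varepsilon$. Following a classical proof of Frostman's lemma on the line, set
$$
G_t=Q_n(\Lambda\cap[0,t]). \tag{2.10}
$$
This process is adapted by (a), and $G_0=0$. Subadditivity of $\mathcal H$ gives $0\le G_t-G_s\le n\rho(t-s)$. Since $G$ is constant on each interval disjoint from the closed set $\Lambda$, the measure $dG$ is carried by $\Lambda$. It has no atoms, so it is carried by $\Lambda\cap\Gamma$. $\square$

**Proof of Theorem 2.2.** In the first identity, the inequality $\le$ follows from (2.1). For the converse, take $G$ and $N$ from Lemma 2.5 and put
$$
F_t=G_t+(1-G_N)\bigl(1-e^{-(t-N-1)^+}\bigr). \tag{2.11}
$$
Let $s<t$. If $t\le N+1$ or $s\ge N$, at most one of the two terms changes on $[s,t]$, and it changes by at most $n\rho(t-s)$. Otherwise $t-s>1$, and $F_t-F_s\le1\le n\rho(t-s)$. Thus $F\in\mathfrak F_n^\rho$. Since $F(\Gamma)\ge G_N$, the first identity follows.

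For $r\in\mathfrak R_n$,
$$
F^r(\Gamma)\le\int_0^\infty r_t\mathbf 1_\Gamma(t)\exp\Bigl(-\int_0^tr_s\mathbf 1_\Gamma(s)\,ds\Bigr)dt\le1-e^{-n|\Gamma|}.
$$
The intensities $n\mathbf 1_{\Gamma\cup(N,\infty)}$ approach this bound as $N\to\infty$. $\square$

**Proof of Theorem 2.1.** *Measurability.* For rational $0<p<q$, let $e_{p,q}$ be the infimum of those $a$ for which $\{s\in(p,q):h_s>a\}$ is $\rho$-null. By Lemma 2.5(a), it is $\mathcal F_q$-measurable. Put
$$
X_t=\lim_{\delta\downarrow0}\ \sup\{e_{p,q}:t<p<q<t+\delta\}.
$$
For all $T\geq0$ and $\delta>0$, the restriction of $X$ to $[0,T]\times\Omega$ is $\mathcal B([0,T])\otimes\mathcal F_{T+\delta}$-measurable. As the filtration is right-continuous, $X$ is progressive. For continuous gauges, $h^\rho=X$. For $\rho\equiv1$, we have $h^\rho_0=X_0$ and $h_t^\rho=X_t\vee h_t$ for $t>0$. So $h^\rho$ is progressive in both cases.

*Upper bound.* We claim that $\{t>0:h_t>h_t^\rho\}$ is $\rho$-null for each $\omega$. It suffices to consider
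$$
B=\{t>0:h_t>a>h_t^\rho\}
$$
for rational $a$. Each $t\in B$ has a $\delta_t>0$ such that $B\cap[t,t+\delta_t)$ is null. The union $U$ of the open intervals $(t,t+\delta_t)$ is the union of countably many of them. The intervals attached to the points of $B\setminus U$ are disjoint, so $B\setminus U$ is countable. Hence countably many intervals $[t,t+\delta_t)$ cover $B$, and the claim follows.

By (2.1), we have $h\le h^\rho$ $dF$-almost everywhere for each $F\in\mathfrak F^\rho$. If $\mathbb E\int h^-dF<\infty$, then (2.2) applies to $h^\rho$ and gives
$$
\mathbb E\int h\,dF\le\int_0^1\mathbb Eh^\rho_{\beta(u)}\,du\le\sup_{\tau\in\mathfrak T}\mathbb Eh_\tau^\rho .
$$
Otherwise the left side is $-\infty$. When $\rho(t)=t$, the same argument applies to $F^r$ for every $r\in\bar{\mathfrak R}$, because $F^r$ is absolutely continuous.

*Lower bound.* Fix $\tau\in\mathfrak T$ with $\mathbb E(h_\tau^\rho)^-<\infty$, and fix $m\ge1$. The variable $\eta=(h^\rho_\tau\wedge m)-1/m$ is integrable and $\mathcal F_\tau$-measurable. The set
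$$
\Gamma=\{t>0:\ \tau\le t<\tau+1,\ h_t>\eta\}
$$
is optional. Since $\eta<h^\rho_\tau$, we have $\mathcal H(\Gamma)>0$ a.s., and so $\mathbb EQ_n(\Gamma)\to1$.

Apply Lemma 2.5(b) with $\varepsilon=1/n$. It gives processes $G^n$, with $dG^n$ carried by $\Gamma$, such that $G^n_{\tau+1}\to1$ in probability. Then
$$
F^n_t=G^n_t+(1-G^n_{\tau+1})\bigl(1-e^{-(t-\tau-1)^+}\bigr) \tag{2.12}
$$
belongs to $\mathfrak F^\rho_{n+1}$. By (2.3), the variable $\zeta=\int_0^\infty h^-_{\tau+1+t}e^{-t}dt$ is integrable. Moreover, $\int h^-dF^n\le\eta^-+\zeta$ and
$$
\int h\,dF^n\ge\eta\,G^n_{\tau+1}-\zeta\,(1-G^n_{\tau+1}).
$$
Dominated convergence gives $V^\rho\ge\mathbb E\eta$. Letting $m\to\infty$ proves (2.4).

If $\rho(t)=t$, take $r=n\mathbf 1_\Gamma+\mathbf 1_{[\tau+1,\infty)}\in\mathfrak R_n$. Then $F^r$ has the form (2.12) with $G^n_t=1-e^{-n|\Gamma\cap[0,t]|}$. The same lower bound therefore holds for the supremum over $\mathfrak R$. $\square$

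The description by almost-everywhere majorants, known for intensities from [14, 11, 8], has the following counterpart for every gauge.

**Corollary 2.6.** *If $h$ is optional of class (D), then $V^\rho$ is the minimum of $\mathbb EM_0$ over the càdlàg uniformly integrable martingales $M$ for which $\{t>0:h_t>M_t\}$ is a.s. $\rho$-null.*

**Proof.** For each such $M$, (2.1) and (2.2) give $V^\rho\le\mathbb EM_0$. A càdlàg martingale dominating $|h|$ also dominates $|h^\rho|$, so $h^\rho$ is of class (D). Apply (2.5) to its optional version. By Theorem 2.1, the resulting $M$ has $\mathbb EM_0=V^\rho$. For every $F\in\mathfrak F^\rho$, we have $h\le h^\rho\le M$ almost everywhere with respect to $dF\,d\mathbb P$. By Theorem 2.2, the optional set $\{t>0:h_t>M_t\}$ is a.s. $\rho$-null. $\square$

**Remark 2.7.** Condition (2.3) cannot be omitted, even for càdlàg $h\le0$. Let $\theta$ be uniform on $(0,1)$, take the augmented filtration of $\mathbf 1_{\{t\ge\theta\}}$, and let $h_t=-\theta^{-1}\mathbf 1_{\{t\ge\theta\}}$. The right side of (2.4) is $0$. Every $F\in\mathfrak F$ is deterministic before $\theta$, so $F_{\theta-}\le1/2$ on $\{\theta\le t_0\}$ for some $t_0>0$. Hence $\mathbb E\int h\,dF=-\infty$.

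**Remark 2.8.** Theorem 2.2 is false for progressive sets. For a Wiener process $W$ and $a\in(0,1)$, the progressive set
$$
\Bigl\{t>0:\limsup_{\delta\downarrow0}\frac{|W_{t+\delta}-W_t|}{\sqrt{2\delta\log(1/\delta)}}\ge a\Bigr\}
$$
has Hausdorff dimension $1-a^2$ a.s. [10]. Its content is thus positive for $\rho(t)=t^\gamma$ with $\gamma<1-a^2$. By the strong Markov property and the law of the iterated logarithm, every stopping time misses it a.s. By (2.2), no $F\in\mathfrak F$ charges it.

## 3. Application to controlled diffusion processes

We use the model of [7] and [6], with initial time $0$, a fixed initial point and a horizon $T\in(0,\infty)$. Let $W$ be a $d'$-dimensional $(\mathcal F_t)$-Wiener process and $A$ a separable metric space. The state in $\mathbb R^d$ solves
$$
dx_t=\sigma^{\alpha_t}(t,x_t)\,dW_t+b^{\alpha_t}(t,x_t)\,dt .
$$
The discount rate is $c^\alpha(t,x)\ge0$, the running reward is $f^\alpha(t,x)$, and the stopping reward is $g(t,x)$.

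**Assumption 3.1.** *The functions $\sigma,b,c,f,g$ are Borel, and $g$ has polynomial growth in $x$, uniformly in $t$. There are sets $A_k\uparrow A$ such that, uniformly in $(\alpha,t)\in A_k\times[0,T]$ for each $k$, the functions $\sigma,b$ are Lipschitz and of linear growth in $x$, and $c,f$ are of polynomial growth in $x$.*

In contrast to [6], $g$ need not be continuous. Let $\mathfrak A$ be the set of progressive controls that take their values in one of the $A_k$. For $\alpha\in\mathfrak A$ and $t\le T$, put
$$
\varphi_t=\int_0^tc^{\alpha_s}(s,x_s)\,ds,\qquad h_t=\int_0^tf^{\alpha_s}(s,x_s)e^{-\varphi_s}ds+g(t,x_t)e^{-\varphi_t},
$$
and let $h_t=h_T$ for $t>T$. This process is optional, and $\mathbb E\sup_t|h_t|<\infty$ by the moment estimates of [7, Section 2.5].

Let $v$, $v_n^\rho$ and $v^\rho$ be the suprema over $\mathfrak A$ of $V$, $V_n^\rho$ and $V^\rho$. Then $v_n^\rho\le v^\rho\le v\le\infty$. If $g$ is lower semicontinuous, then $h^\rho\ge h$, and Theorem 2.1 shows that every gauge gives the pay-off $v$, as do bounded intensities. The next assumption allows arbitrary Borel behaviour in one direction.

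**Assumption 3.2.** *There are $a\in A$ and $\psi\in C^2(\mathbb R^d)$ such that $|\sigma^a(t,x)^*\nabla\psi(x)|$ is bounded away from zero on compact subsets of $[0,T]\times\mathbb R^d$. For each $z\in\mathbb R$, the restriction of $g$ to $[0,T]\times\{\psi=z\}$ is lower semicontinuous.*

For $d=1$ and $\psi(x)=x$, the condition on $g$ is just lower semicontinuity in $t$. Let $Z$ denote the zero set of a one-dimensional Wiener process started at $0$.

**Theorem 3.3.** *Let $\rho$ be a continuous gauge. The equality $v^\rho=v$ holds for all data satisfying Assumptions 3.1 and 3.2 if and only if $\mathbb P(\mathcal H(Z)>0)>0$.*

*With $\rho_0(t)=\sqrt{t\log\log(1/t)}$, this condition holds if $\liminf_{t\downarrow0}\rho(t)/\rho_0(t)>0$, and it fails if $\rho(t)/\rho_0(t)\to0$. For $\rho(t)=t^\gamma$ with $0<\gamma\le1$, it holds exactly when $\gamma<1/2$.*

**Proof.** By [15], the Hausdorff $\rho_0$-measure of $Z\cap[0,t]$ is a.s. positive and finite for $t>0$. This gives the assertions of the second paragraph.

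Suppose that $Z$ is a.s. $\rho$-null. Take $d=d'=1$, $x_t=W_t$, $f=c=0$ and
$$
g(t,x)=(T-t)\mathbf 1_{\{x=0\}}. \tag{3.1}
$$
Then $v=T$, whereas $v^\rho=0$ by (2.1).

Suppose now that $\mathbb P(\mathcal H(Z)>0)>0$. Say that a continuous path has property (P) if its zero set in $[0,\delta]$ is not $\rho$-null for any $\delta>0$. This is a Borel property, because the content of that zero set is an upper semicontinuous function of the path.

Theorems 2.2 and 2.1, applied to the reward $\mathbf 1_Z$, give a stopping time at which $(\mathbf 1_Z)^\rho=1$ with positive probability. On that event the Wiener process is at zero and its subsequent path has (P). By the strong Markov property and Blumenthal's law, a Wiener process has (P) almost surely.

Fix $\alpha\in\mathfrak A$ and a stopping time $\tau\le T$. Replace $\alpha$ by the constant $a$ after $\tau$. The new control is in $\mathfrak A$, and $h_\tau$ is unchanged. Put
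$$
y_t=\psi(x_{\tau+t})-\psi(x_\tau).
$$
For an integer $R$, let $\theta$ be the first $t\geq0$ at which $|x_{\tau+t}|\ge R$ or $\tau+t=T$. The process
$$
\tilde y_t=y_{t\wedge\theta}+W^1_{\tau+t}-W^1_{\tau+(t\wedge\theta)}
$$
has bounded drift, which vanishes after time $T$. The density of its quadratic variation lies between two positive constants. By Girsanov's theorem, under an equivalent measure $\tilde y$ is a Wiener process run with a bi-Lipschitz clock. Lipschitz maps preserve $\rho$-null sets, so $\tilde y$ has (P) a.s.

On $\{\tau<T\}$ we have $\theta>0$ for large $R$. Hence $y$ has (P) a.s. on this event. By Assumption 3.2, for each $\varepsilon>0$ we have $h_{\tau+t}>h_\tau-\varepsilon$ at all sufficiently small zeros $t$ of $y$. Therefore $h_\tau^\rho\ge h_\tau$ on $\{\tau<T\}$. This also holds on $\{\tau=T\}$, since $h$ is constant from $T$ on. Theorem 2.1 gives $v^\rho\ge\mathbb Eh_\tau$, and so $v^\rho=v$. $\square$

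Below the critical exponent, the worst-case error for rewards that are Borel in space has the same order as for Lipschitz rewards.

**Theorem 3.4.** *Let $d=1$ and let Assumption 3.1 hold. Suppose that, for some $a\in A$ and $K\ge1$,*
$$
K^{-1}\le|\sigma^a|\le K,\qquad |b^a|,\ c^a,\ |f^a|,\ |g|\le K,
$$
*and, for all $s,t,x,x'$,*
$$
|g(t,x)-g(s,x)|\le K|t-s|,\qquad |g(T,x)-g(T,x')|\le K|x-x'| .
$$
*Let $\rho(t)=t^\gamma$ with $0<\gamma<1/2$. Then there is $N=N(K,T,\gamma)$ such that*
$$
v_n^\rho\le v\le v_n^\rho+Nn^{-1/(2\gamma)}\qquad\text{for all }n\ge1.
$$
*This order cannot be improved, even for Lipschitz $g$.*

The reward (3.1) satisfies these hypotheses, so convergence itself can fail for $\gamma\ge1/2$.

**Proof.** Put $\varepsilon=n^{-1/(2\gamma)}$. The constant $N$ may change from line to line. Fix $\alpha$ and $\tau\le T$, and switch to the control $a$ after $\tau$. Continue the equation beyond $T$ with the coefficients $\sigma^a(T,\cdot)$ and $b^a(T,\cdot)$. We work with the filtration $(\mathcal F_{\tau+t})$ and put $y_t=x_{\tau+t}-x_\tau$. Tanaka's formula gives
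$$
|y_t|=m_t+\int_0^t\tilde b_s\,ds+L_t, \tag{3.2}
$$
where $|\tilde b|\le K$, the continuous martingale $m$ satisfies $K^{-2}\le d\langle m\rangle/dt\le K^2$, and $L$ is the local time of $y$ at zero. Define the stopping times
$$
\lambda(u)=\inf\{t:L_t\ge u\},\qquad S=\inf\bigl\{t:Q_n(\{s\in[0,t]:y_s=0\})=1\bigr\}.
$$

*Step 1: increments of $\lambda$.* Let $u\ge0$ and $z>0$. On $\{\lambda(u)<\infty\}$, put $\Delta=\lambda(u+z)-\lambda(u)$, and write $\mathbb P_u$ and $\mathbb E_u$ for conditioning on $\mathcal F_{\tau+\lambda(u)}$. Let $X_s$ be the increment of $m+\int\tilde b$ over $[\lambda(u),\lambda(u)+s]$. Since $y_{\lambda(u)}=0$, Skorokhod's lemma gives
$$
L_{\lambda(u)+t}-u=\sup_{s\le t}(-X_s).
$$
Fix $p\ge2$ with $p\,(\frac1{2\gamma}-1)>1$. By the Burkholder–Davis–Gundy and Markov inequalities,
$$
\mathbb P_u(\Delta\le t)\le N(\sqrt t/z)^p\qquad\text{for }t\le4^{1/\gamma}. \tag{3.3}
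$$

Write the martingale part of $-X$ as a time-changed Wiener process $B$. If $\Delta>t$, then $B_q-K^3q<z$ for all $q\le t/K^2$. For $\nu,q_0>0$, with $\mathcal N$ the standard normal distribution function,
$$
\mathbb P\Bigl(\sup_{q\le q_0}(B_q-\nu q)<z\Bigr)=\mathcal N\Bigl(\frac{\nu q_0+z}{\sqrt{q_0}}\Bigr)-e^{-2\nu z}\mathcal N\Bigl(\frac{\nu q_0-z}{\sqrt{q_0}}\Bigr)\le\frac z{\sqrt{q_0}}+2\nu z .
$$
Thus $\mathbb P_u(\Delta>t)\le Nz/\sqrt t$ for $t\le T$. Integration gives
$$
\mathbb E_u(\Delta\wedge T)\le Nz. \tag{3.4}
$$

*Step 2: the size of $S$.* Let $u>0$ and $t_k=(2^{2-k}/n)^{1/\gamma}$. Suppose that $\lambda(u)<\infty$ and
$$
\lambda(iu2^{-k})-\lambda((i-1)u2^{-k})>t_k\qquad\text{for all }k\ge0,\ 1\le i\le2^k. \tag{3.5}
$$
The probability measure $\mu=u^{-1}d(L\wedge u)$ is carried by the zeros of $y$ in $[0,\lambda(u)]$. An interval of $\mu$-mass greater than $2^{1-k}$ contains two consecutive points $\lambda(iu2^{-k})$, so its length exceeds $t_k$. Hence, if $t_{k+1}<|I|\le t_k$,
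$$
\mu(I)\le2^{1-k}=nt_{k+1}^\gamma\le n|I|^\gamma .
$$
The bound $\mu(I)\le n|I|^\gamma$ is trivial when $|I|>t_0$. Summing over covers shows that the zero set in $[0,\lambda(u)]$ has content at least $1/n$. Thus $S\le\lambda(u)$.

Consequently, (3.5) fails on $\{\lambda(u)<S\}$. By (3.3) and the choice of $p$,
$$
\mathbb P(\lambda(u)<S)\le N\sum_{k\ge0}2^k\Bigl(\frac{2^k\sqrt{t_k}}u\Bigr)^p\le N\Bigl(\frac\varepsilon u\Bigr)^p .
$$
It follows that
$$
\mathbb EL_{S\wedge T}\le\int_0^\infty\mathbb P(\lambda(u)<S)\,du\le N\varepsilon. \tag{3.6}
$$
Split $[0,S\wedge T)$ at the times $\lambda(j\varepsilon)$, $j\geq0$. Since $\{\lambda(j\varepsilon)<S\}\in\mathcal F_{\tau+\lambda(j\varepsilon)}$, (3.4) gives
$$
\mathbb E(S\wedge T)\le N\varepsilon\Bigl(1+\sum_{j\ge1}\mathbb P(\lambda(j\varepsilon)<S)\Bigr)\le N\varepsilon. \tag{3.7}
$$

*Step 3: the randomization.* The set $\Lambda=\{t\in[\tau,T]:x_t=x_\tau\}$ is optional and has compact sections. Define $G$ by (2.10), and define $F$ by (2.11) with $T$ in place of $N$. As shown there, $F\in\mathfrak F_n^\rho$.

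For $u\in(0,1)$, let $\theta=(\beta(u)\wedge T)-\tau$. This is a stopping time with $0\le\theta\le S\wedge T$, and either $y_\theta=0$ or $\tau+\theta=T$. In both cases, the hypotheses give
$$
|h_{\beta(u)}-h_\tau|\le(2K+K^2)\theta+K|y_\theta| .
$$
By (3.2), $\mathbb E|y_\theta|\le K\mathbb E\theta+\mathbb EL_\theta$. Now (3.6), (3.7) and (2.2) yield
$$
\mathbb E\int h\,dF\ge\mathbb Eh_\tau-N\varepsilon .
$$
Taking the supremum over $\alpha$ and $\tau$ proves the estimate.

*Step 4: sharpness.* Take $d'=1$, $x_t=W_t$, $f=c=0$ and $g(t,x)=e^{-t-\sqrt2|x|}$. By Tanaka's formula, $h$ is a bounded supermartingale, so $v=1$. With $L$ now the local time of $W$ at zero,
$$
\mathbb Eh_t=1-\sqrt2\,\mathbb E\int_0^te^{-s}dL_s\le1-2e^{-T}\sqrt{t/\pi}\qquad\text{for }t\le T.
$$
For $F\in\mathfrak F_n^\rho$ and $u\ge1/2$, we have $\beta(u)\ge(2n)^{-1/\gamma}$. Optional stopping and (2.2) therefore give
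$$
v-v_n^\rho\ge e^{-T}\pi^{-1/2}(2n)^{-1/(2\gamma)}
$$
whenever $(2n)^{-1/\gamma}\le T$. $\square$
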